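\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\TOK}{\mathsf{TOK}}
\newcommand{\SPI}{\mathsf{SPI}}
\newcommand{\CO}{\mathsf{CO}}
\newcommand{\wCO}{\mathsf{wCO}}
\newcommand{\LNS}{\mathsf{LNS}}

\begin{document}

\title{Combined Protocols in Dynamic Gossip:\\ A Dichotomy for Weak Success}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic gossip, two agents in a call share all their secrets and all their telephone numbers. A protocol is weakly successful on a network if it has an execution after which everybody knows every secret. For six basic protocols, the networks with this property have simple descriptions. We determine how far such descriptions extend when the six protocol conditions are combined by `and' and `or'. There are 25 combinations. For two of them, Learn New Secrets with the Token rule and Learn New Secrets with the Spider rule, deciding weak success is NP-complete. This holds even on networks where each of the two ingredients, taken alone, succeeds in every fair execution. For the other 23, weak success is decidable in polynomial time, and we list all networks with at least five agents on which they cannot succeed. New families of graphs appear in this list.
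\end{abstract}

\section{Introduction}

\paragraph*{Gossip}
Each of $n$ agents starts with a secret. The agents communicate by telephone, and in a call both parties tell each other all the secrets they know. An agent who knows every secret is an \emph{expert}, and the aim is to make everybody an expert. The classical literature mostly asks how many calls, or rounds of calls, this takes \cite{survey}. In distributed gossip the agents follow a protocol, a local rule that says whom they may call. The first question is then whether the aim can be reached at all.

\paragraph*{Dynamic gossip}
Van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber \cite{dg} studied this question when calls also spread telephone numbers. A directed graph records who initially has whose number. They considered six protocols. In $\ANY$ every call is allowed. In $\wCO$ you may not call the same agent twice, in $\CO$ you may not call an agent you have already spoken with, and in $\LNS$ (Learn New Secrets) you may not call an agent whose secret you know. In $\TOK$ (Token), after making a call you must wait until you are called. In $\SPI$ (Spider), once you have been called you may not call any more.

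Five of the six can succeed on every weakly connected graph. The main theorem of \cite{dg} says that $\LNS$ can too, except on two families of trees, the bushes and double bushes. The authors report that the other protocols they tried in the same language were again characterized by weak connectivity, and they ask for protocols that lead to different topologies. Later work strengthens $\LNS$ with epistemic conditions \cite{strength} and compares the distributions of secrets that the basic protocols can reach \cite{reach}.

\paragraph*{Combined protocols}
The protocols $\LNS$, $\CO$ and $\wCO$ restrict \emph{whom} an agent may call, while $\TOK$ and $\SPI$ restrict \emph{when}. It is natural to impose one restriction of each kind. For an example, take the directed triangle $a\to b\to c\to a$, and write $xy$ for a call from $x$ to $y$. The sequence $ab;ca;bc$ obeys both $\LNS$ and $\TOK$, and it makes everybody an expert. We say that $\LNS\land\TOK$ is \emph{weakly successful} on this graph.

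Now try $\LNS\land\SPI$. By symmetry the first call is $ab$. From then on $b$ may not call, and anybody who has the number of $b$ also has the secret of $b$. So $b$ never learns the secret of $c$. The conjunction cannot succeed, although both $\LNS$ and $\SPI$ succeed on this graph in every fair execution.

\paragraph*{Hard gossip problems}
Some problems about gossip are known to be intractable. Apt, Kopczy\'nski and Wojtczak \cite{akw} study the complexity of epistemic protocols, where formulas are part of the input. Fenner, Johnson and Kambites \cite{fjk} show that it is NP-complete to decide whether a given distribution of secrets can arise. Closest to our problem is a theorem of G\"obel, Orestes Cerdeira and Veldman \cite{gcv}, recently refined in \cite{klasing}: it is NP-complete to decide whether gossip can be completed in a static undirected graph using each edge at most once. This is weak success of $\CO$ without exchange of numbers. That hardness disappears in dynamic gossip, where $\CO$ succeeds on all weakly connected graphs. In general, the spreading of numbers lets agents bypass the gadgets of a reduction, and this is the main obstacle that we have to overcome.

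\paragraph*{Results}
Conjunction and disjunction generate 25 protocol conditions from the six, all within the language of \cite{dg}. We prove that weak success is NP-complete for $\LNS\land\SPI$ and for $\LNS\land\TOK$. This holds even on \emph{suns}, the graphs on which every execution of $\LNS$ succeeds. Unless $\mathrm{P}=\mathrm{NP}$, no efficiently testable graph property characterizes weak success for these two protocols. For the other 23 combinations we give such a property, valid for five or more agents. For instance, $\CO\land\SPI$ fails on a weakly connected graph exactly if that graph is what we call a fountain or a double fan. This answers the request in \cite{dg} for different topologies, in the case of weak success. We do not classify strong or fair success.

\paragraph*{Outline}
Section~\ref{sec.def} contains the definitions and the results of \cite{dg} that we use. Section~\ref{sec.easy} gives the new graph characterizations. Section~\ref{sec.hard} proves the two hardness results and ends with the full classification. Section~\ref{sec.concl} concludes.

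\section{Gossip graphs and combined protocols}\label{sec.def}

\subsection{Gossip graphs and calls}

\begin{definition}[Gossip graph, call]
A \emph{gossip graph} $G=(A,N,S)$ has a finite set $A$ of agents and gives each $x\in A$ a set $N_x\subseteq A$ of numbers and a set $S_x\subseteq A$ of secrets. It is \emph{initial} if $S_x=\{x\}\subseteq N_x$ for all $x$. A \emph{call} $xy$ is possible if $y\in N_x$ and $y\neq x$. It replaces both $N_x$ and $N_y$ by $N_x\cup N_y$, and both $S_x$ and $S_y$ by $S_x\cup S_y$. Agent $x$ is an \emph{expert} if $S_x=A$.
\end{definition}

From now on $G$ is an initial gossip graph with $n\geq 2$ agents. We say that $x$ \emph{knows} $y$ if $x$ currently has the secret of $y$. An agent is \emph{fresh} as long as it has not been in a call. We write $X+x$ and $X-x$ for adding and removing an element.

Graph terminology always refers to the initial numbers. There is an \emph{edge} $x\to y$ if $x\neq y$ and initially $y\in N_x$. Then $y$ is the \emph{head} of the edge and a \emph{successor} of $x$, and $x$ is a \emph{predecessor} of $y$. A \emph{terminal} is an agent without successors. The graph is \emph{weakly connected} if it is connected when directions are ignored. A \emph{cut node} is an agent whose removal destroys weak connectivity. A \emph{spanning tree} is a set of $n-1$ edges that weakly connects $A$.

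A \emph{sun} is a weakly connected graph whose non-terminals induce a strongly connected graph. A \emph{bush} is a tree with all edges directed towards a root that has at least two predecessors. A \emph{double bush} is a union of two bushes with exactly one common agent, which in each of them is a leaf and a predecessor of the root.

\subsection{Protocols and their combinations}

A protocol is given by a condition that a possible call $xy$ must satisfy in order to be \emph{permitted}. The six basic conditions are these.
\begin{center}
\begin{tabular}{ll}
$\ANY$ & always true\\
$\wCO$ & there has been no call $xy$\\
$\CO$ & there has been no call $xy$ and no call $yx$\\
$\LNS$ & $x$ does not know $y$\\
$\TOK$ & $x$ is fresh, or its latest call was incoming\\
$\SPI$ & $x$ is fresh, or its latest call was outgoing
\end{tabular}
\end{center}
Under $\SPI$, an agent may call exactly as long as it has never been called. Under $\TOK$, we say that an agent is \emph{waiting} if its latest call was outgoing, and \emph{ready} otherwise. Only ready agents may call. After a call the caller is waiting and the callee is ready.

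\begin{definition}[Success]
A finite sequence of permitted calls is \emph{successful} if it makes every agent an expert. A protocol is \emph{weakly successful} on $G$ if it has a successful sequence on $G$.
\end{definition}

An execution makes permitted calls until all agents are experts or no call is permitted. A protocol is \emph{strongly successful} if every execution is successful. It is \emph{fairly successful} if this holds for the fair executions, those in which every call that is permitted infinitely often is made infinitely often. Both properties imply weak success.

\begin{theorem}[\cite{dg}, Sections 3 and 4]\label{thm.dg}
Let $G$ be weakly connected. Then $\TOK$ and $\SPI$ are fairly successful on $G$. Protocol $\LNS$ is strongly successful on $G$ iff $G$ is a sun, and it is weakly successful on $G$ iff $G$ is neither a bush nor a double bush.
\end{theorem}

A \emph{combination} is a condition built from the six basic ones with $\land$ and $\lor$. Combinations have a normal form. Let $\bot$ be the false condition. In the chain
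\[ \bot,\quad \LNS,\quad \CO,\quad \wCO,\quad \ANY \]
each condition implies the next.

\begin{definition}[Normal form]
For $P$ and $Q$ in this chain, the protocol $[P,Q]$ permits a possible call $xy$ if $x$ is fresh, or the latest call of $x$ was outgoing and $P$ holds, or the latest call of $x$ was incoming and $Q$ holds.
\end{definition}

We have $\SPI=[\ANY,\bot]$ and $\TOK=[\bot,\ANY]$. Each of the other four basic conditions $P$ equals $[P,P]$, since a fresh caller satisfies it. Conjunction and disjunction take the minimum and the maximum in each coordinate. In particular, for $P,Q\neq\bot$,
\[ P\land\SPI=[P,\bot],\qquad Q\land\TOK=[\bot,Q],\qquad \SPI\land\TOK=[\bot,\bot], \]
and $[P,Q]=[P,\bot]\lor[\bot,Q]$. So the combinations are exactly the 25 conditions $[P,Q]$. Moving $P$ or $Q$ up the chain preserves weak success. The protocols $[\CO,\bot]$ and $[\wCO,\bot]$ permit the same sequences, because in both of them a caller has never been called.

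\subsection{Elementary results on first calls}

Fix a sequence of possible calls. The \emph{first call of $v$} is the first call in which $v$ takes part, as caller or as callee. We write $F(v)$ for the set of secrets that $v$ has immediately after that call.

\begin{lemma}\label{lem.basic}
The following hold throughout the sequence.
\begin{enumerate}
\item Agent $x$ has the number of $y$ iff $x$ knows $y$ or knows a predecessor of $y$.
\item If $v$ is fresh, then only $v$ knows $v$. Otherwise, whoever knows $v$ knows all of $F(v)$.
\item Suppose that $u\in F(p)$ for every predecessor $p$ of $u$. Then any call $xu$ that satisfies $\LNS$ is the first call of $x$, and $x$ is a predecessor of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds initially and is preserved by taking unions. For item 2, just after the first call of $v$ only its two participants know $v$, and both know $F(v)$. Anybody who learns $v$ later receives all the secrets of an agent who knew $v$ already. For item 3, by item 1 the caller $x$ knows a predecessor $p$ of $u$. If $p$ were not fresh, then $x$ would know $u$ by item 2. So $p$ is fresh, and hence $x=p$.
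\end{proof}

No protocol is weakly successful on a graph that is not weakly connected. Also, $[\bot,\bot]$ is never weakly successful when $n\geq3$. It allows only fresh agents to call, so only two agents ever know the last caller.

\section{Combinations with a graph characterization}\label{sec.easy}

Three families of graphs will occur as obstructions. They are shown in Figure~\ref{fig.obs}.

\begin{definition}[In-star, fountain, double fan]
An \emph{in-star} has a centre $r$, an edge $x\to r$ for each $x\neq r$, and no other edges. A \emph{fountain} is a weakly connected graph in which each agent has at most one predecessor and each non-terminal is a cut node. A \emph{double fan} consists of agents $a,b,m$ and two further disjoint non-empty sets $X,Y$ of agents. Its edges go from $a$ to each member of $X+m$ and from $b$ to each member of $Y+m$.
\end{definition}

Fountains come in two shapes. One is a bush with all its edges reversed. The other is a directed cycle, of length at least two, with a non-trivial outward directed tree growing from each of its nodes.

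\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.85,every node/.style={circle,fill,inner sep=1.5pt,outer sep=2pt}]
\node (r) at (1,1.4) {}; \node (l1) at (0,0) {}; \node (l2) at (1,0) {}; \node (l3) at (2,0) {};
\node (f) at (4.5,0) {}; \node (f1) at (3.8,1) {}; \node (f2) at (5.2,1) {}; \node (f3) at (5.2,2) {};
\node (c1) at (8,.4) {}; \node (c2) at (9.2,.4) {}; \node (c3) at (8.6,1.3) {};
\node (d1) at (7.1,0) {}; \node (d2) at (10.1,0) {}; \node (d3) at (8.6,2.2) {};
\node (a) at (12.6,0) {}; \node (b) at (14.4,0) {}; \node (m) at (13.5,1.4) {};
\node (x1) at (11.7,1.4) {}; \node (x2) at (12.6,1.4) {}; \node (y1) at (15.3,1.4) {};
\foreach \p/\q in {l1/r,l2/r,l3/r,f/f1,f/f2,f2/f3,c1/c2,c2/c3,c3/c1,c1/d1,c2/d2,c3/d3,a/m,b/m,a/x1,a/x2,b/y1}
  \draw[dashed,->] (\p) -- (\q);
\end{tikzpicture}
\caption{An in-star, two fountains, and a double fan}\label{fig.obs}
\end{figure}

\subsection{Where $\CO\land\TOK$ and $\wCO\land\TOK$ are weakly successful}

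We first bring all secrets to one agent. The procedure is the elimination tree construction known from sparse matrix factorization \cite{liu}.

\begin{lemma}\label{lem.elim}
Let $T$ be a spanning tree of $G$. Number the agents $x_1,\dots,x_n$ so that each edge of $T$ leads to a higher index. There is an $\LNS\land\TOK$-permitted sequence of $n-1$ calls, whose $i$th call is from $x_i$ to an agent of higher index, after which $x_{n-1}$ and $x_n$ are experts. In this sequence fresh callers use edges of $T$.
\end{lemma}
\begin{proof}
We maintain the following before the $i$th call: the sets $S_{x_i},\dots,S_{x_n}$ partition $A$, and for $j\geq i$ every edge of $T$ that leaves $S_{x_j}$ has a head $x_l$ with $l>j$. This is true for $i=1$.

Let $i<n$. Some edge of $T$ joins $S_{x_i}$ to another part. By the invariant no edge of $T$ enters $S_{x_i}$, so at least one leaves it. Among the heads of the leaving edges, let $x_j$ have the least index. Agent $x_i$ has the number of $x_j$, does not know $x_j$, and has not yet made a call. So $x_ix_j$ is permitted. This call merges the two parts into $S_{x_j}$, and the choice of $j$ preserves the invariant. The last call is $x_{n-1}x_n$, and after it $S_{x_n}=A$.
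\end{proof}

\begin{theorem}\label{thm.cotok}
Let $G$ be weakly connected.
\begin{enumerate}
\item $\wCO\land\TOK$ is weakly successful on $G$.
\item If $n\geq5$, then each of $\CO\land\TOK$ and $[\LNS,\CO]$ is weakly successful on $G$ iff $G$ is not an in-star.
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, extend the sequence of Lemma~\ref{lem.elim} by $x_nx_{n-1};x_{n-1}x_{n-2};\dots;x_2x_1$. These calls go to lower indices, so none of them was made before.

For item 2, first run $[\LNS,\CO]$ on an in-star. Suppose that all calls so far went from a fresh leaf to the centre. Then a leaf that has called knows everybody whose number it has, and the centre has spoken with every other agent whose number it has. So the next call is of the same kind. The first caller thus never becomes an expert.

It remains to show that $\CO\land\TOK$ can succeed if $G$ is not an in-star. Such a graph has a spanning tree $T$ that is not an in-star. Indeed, if some spanning tree is an in-star, add a further edge $x\to y$ of $G$ to it, and delete the old edge at $x$ if $x$ is a leaf, or the old edge at $y$ if $x$ is the centre.

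Apply Lemma~\ref{lem.elim} to $T$, and put $r=x_n$ and $c=x_{n-1}$. The pairs that have spoken form an undirected tree $H$. This is not a star with centre $r$, for otherwise all callers were fresh and $T$ is an in-star. The expert $r$ is ready. It now suffices to find a walk in the complement of $H$ that starts at $r$, repeats no edge, and visits all of $A-c$, because we can make the calls along that walk.

Let $X\ni r$ and $Y\ni c$ be the two colour classes of $H$. Both are cliques in the complement, and $|X|\geq2$. If $Y=\{c\}$, walk through $X$. If some $x\in X-r$ and $y\in Y$ are not adjacent in $H$, walk through $X$ ending at $x$, and then through $Y$ starting at $y$. In the remaining case $|Y|\geq 2$, and all of $X-r$ is adjacent to all of $Y$. As $H$ has no cycle, $X=\{r,x\}$ for some $x$, and $c$ is the only neighbour of $r$. Since $n\geq5$, the set $Y-c$ has at least two members. Walk from $r$ through $Y-c$, back to $r$, and on to $x$.
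\end{proof}

\subsection{Where $\CO\land\SPI$ is not weakly successful}

\begin{proposition}\label{prop.cospino}
$\CO\land\SPI$ is not weakly successful on a fountain or on a double fan.
\end{proposition}
\begin{proof}
Let $G$ be a fountain, and suppose that there is a successful sequence. Say that an edge is \emph{used} once its head has been called. Each set $S_x$ is at all times weakly connected by the used edges inside it. This follows by induction: before a call $xy$, the set $S_x$ contains $y$ or a predecessor $p$ of $y$, and in the latter case the edge $p\to y$ is used after the call.

Let $sy$ be the first call that produces an expert. After it at least $n-1$ edges are used, and in a fountain their heads are distinct. So all agents but $s$ have been called, and only $s$ can call from now on. An agent whom $s$ called earlier would thus remain a non-expert forever. Hence $s$ was fresh, and $y$ knew exactly $A-s$. But then $s$ is a non-terminal that is not a cut node, a contradiction.

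Now suppose that there is a successful sequence on a double fan. Only $a$ and $b$ can make calls, since a terminal gets its first new number by being called. As long as nobody knows both $a$ and $b$, agent $a$ can only call $X+m$ and agent $b$ can only call $Y+m$. So these two secrets first meet in the second call to $m$. Say that $am$ comes before $bm$. Agent $m$ is in no later call, so $bm$ makes it an expert. Therefore $a$ called all of $X$ before $am$, and $b$ called all of $Y$ before $bm$. After $am$, agent $a$ has called every other agent whose number it has. It can get more numbers only by being called, so it never calls again. Thus the members of $Y$ never learn the secret of $a$.
\end{proof}

\subsection{Where $\CO\land\SPI$ is weakly successful}

Consider a tree formed by edges of $G$, with arbitrary directions, and choose any of its nodes $m$ as the root. We define a call sequence, the \emph{gathering} of this rooted tree, and an agent, its \emph{collector}, by recursion.
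\begin{itemize}
\item First run the gatherings of the subtrees at the children of $m$.
\item Then let $m$ call each child $w$ whose tree edge is $m\to w$.
\item Then, for each child $w$ whose tree edge is $w\to m$, in any order, let the collector of the subtree at $w$ call $m$.
\end{itemize}
The collector is the last caller, or $m$ if there are no children. By induction, the gathering is $\CO\land\SPI$-permitted and has one call for each tree edge, the collector is never called, and at the end both the root and the collector know exactly the nodes of the tree. In the third step the caller has the number of $m$ because it knows $w$.

\begin{theorem}\label{thm.cospi}
$\CO\land\SPI$ is weakly successful on a weakly connected graph $G$ iff $G$ is neither a fountain nor a double fan.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop.cospino}. Let $G$ be neither a fountain nor a double fan.

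(Case 1: some non-terminal $s$ is not a cut node.) Gather a spanning tree of $G-s$, rooted at a successor $m$ of $s$. Then $s$ calls $m$, becomes an expert, and calls everybody else.

\medskip
Assume from now on that Case 1 does not apply. As $G$ is not a fountain, some agent $m$ has two predecessors $p$ and $q$. Take a spanning tree $T$ that contains $p\to m$ and $q\to m$, and root it at $m$. Let $C$ and $B$ be the subtrees at $p$ and $q$, with collectors $a$ and $b$. Let $X\subseteq C$ and $Y\subseteq B$ be the sets of agents whom $a$ and $b$ call in the gatherings of $C$ and $B$. We use this observation:
\begin{quote}
If $a$ and $b$ are experts who have never been called, and no non-expert has been called by both, then they can inform all remaining agents. \hfill$(*)$
\end{quote}

(Case 2: some agent $y$ lies outside $B\cup X\cup\{a,m\}$.) Gather $T$ so that the last two calls are $am;bm$. Now $b$ and $m$ are experts, and $a$ knows $A\setminus B$. Continue with $by;ay$. The only agents called by both $a$ and $b$ are the experts $m$ and $y$, so $(*)$ applies.

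\medskip
If neither Case 2 nor its mirror image applies, then $C=X+a$, $B=Y+b$ and $A=B\cup C\cup\{m\}$. We assume this in the last two cases.

(Case 3: $a\neq p$, or symmetrically $b\neq q$.) The gathering of $C$ has $|X|$ calls, so they are all made by $a$. The last one is $ap$, and before it $p$ is fresh. Run the gathering of $B$, and the gathering of $C$ without its last call. Continue with
\[ pm;\ bm;\ ap;\ bp;\ am. \]
After the first three of these calls, $b$ and $m$ know $B\cup\{m,p\}$, while $a$ and $p$ know $C+m$. The last two calls make all four experts, and $(*)$ applies.

(Case 4: $a=p$ and $b=q$.) In a gathering the root only calls its children, along tree edges. So $T$ consists of the edges from $a$ to $X+m$ and from $b$ to $Y+m$. A leaf of $T$ is not a cut node of $G$, so it is a terminal. Hence $X$ and $Y$ are non-empty sets of terminals. As $G$ is not a double fan, it has an edge outside $T$. By symmetry we may assume that this edge leads from $a$ or $m$ to some $y\in B$.

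Let $a$ call all of $X$, and let $b$ call all of $Y$, with $y$ last if $y\in Y$. After $am;bm$, both $b$ and $m$ are experts, and $b$ calls all of $X$. Agent $a$ knows $C+m$, so it has the number of $y$, and $y$ knows $B$. The call $ay$ therefore makes both experts. Finally $a$ calls all of $Y-y$.
\end{proof}

\section{Combinations for which weak success is NP-complete}\label{sec.hard}

In a sequence that obeys $\LNS$, no two agents speak twice. Such a sequence has at most $\binom n2$ calls, so weak success is in NP for both $\LNS\land\SPI$ and $\LNS\land\TOK$. Both hardness proofs rest on first calls, because a fresh caller can only use an edge of the initial graph.

\subsection{Hardness for $\LNS\land\SPI$}

A \emph{star} in $G$ consists of a \emph{centre} and a non-empty set of its predecessors, called its \emph{satellites}. A \emph{spanning galaxy} is a partition of $A$ into stars. Up to the direction of the edges, this is the notion studied by Gon\c{c}alves, Havet, Pinlou and Thomass\'e \cite{galaxy}, who proved that deciding its existence is NP-complete. We show that success requires a spanning galaxy, and that a galaxy arranged in a ring is sufficient.

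\begin{lemma}\label{lem.galaxy}
Every successful $\LNS\land\SPI$-sequence determines a spanning galaxy in which the first call of each satellite goes to its centre.
\end{lemma}
\begin{proof}
Suppose that $h$ was called before the first call of $v$, and does not take part in that call. We claim that $h\notin F(v)$. Agent $h$ must learn $v$ later, and it can only do so as a callee. Its caller then knows $v$, and therefore all of $F(v)$. By $\LNS$ the caller does not know $h$. This proves the claim.

Declare an agent a satellite if its first call is outgoing, and a centre otherwise. Let $xv$ be the first call of a centre $v$. Any earlier call of $x$ would be outgoing, say $xh$, and then $h\in F(v)$, against the claim. So $xv$ is also the first call of $x$, and $v$ has a satellite.

Next let $vy$ be the first call of a satellite $v$. Then $v\to y$ is an edge. If $y$ were a satellite, its first call $yh$ would be earlier, and again $h\in F(v)$, against the claim. So $y$ is a centre.
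\end{proof}

\begin{lemma}\label{lem.ring}
Let $G$ have a spanning galaxy with stars $Z_1,\dots,Z_m$ and centres $h_1,\dots,h_m$, where $m\geq2$ and indices are taken modulo $m$. If each $Z_i$ contains a predecessor of $h_{i+1}$, then $\LNS\land\SPI$ is weakly successful on $G$.
\end{lemma}
\begin{proof}
In each $Z_i$ all satellites call $h_i$, beginning with a predecessor of $h_{i+1}$ if there is one among them. Now all members of $Z_i$ have the number of $h_{i+1}$. The last caller $p_i$ and the centre $h_i$ know exactly $Z_i$.

For $k=1,\dots,m-1$, round $k$ consists of the $m$ disjoint calls $p_ih_{i+k}$. Before round $k$, both $p_i$ and $h_{i+k-1}$ know exactly $Z_i\cup\dots\cup Z_{i+k-1}$. Indeed, if this holds for $k$, then $p_i$ has the number of $h_{i+k}$ but not its secret, so the round is permitted, and it establishes the statement for $k+1$. After the last round all $p_i$ and $h_i$ are experts. Each remaining satellite of $Z_i$ then calls $h_{i+1}$. No satellite is ever called, so the sequence obeys $\SPI$.
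\end{proof}

Already on cycles, weak success now depends on parity.

\begin{corollary}
On a cycle of $n\geq4$ agents with edges in both directions, $\LNS\land\SPI$ is weakly successful iff $n$ is even.
\end{corollary}
\begin{proof}
For even $n$, label the cycle $h_1,p_1,h_2,p_2,\dots$ and apply Lemma~\ref{lem.ring} to the stars $\{h_i,p_i\}$. For odd $n$, the galaxy of a successful sequence would have a centre with both its neighbours as satellites. By Lemma~\ref{lem.basic}.3, that centre receives only their two first calls. It never calls, so it learns only three secrets.
\end{proof}

We cannot apply the hardness theorem of \cite{galaxy} as it stands, because we need the ring. We therefore encode satisfiability in a galaxy directly.

\begin{theorem}\label{thm.lnsspi}
Weak success of $\LNS\land\SPI$ is NP-complete, even on suns.
\end{theorem}
\begin{proof}
We reduce from 3-SAT \cite{gj}. Take a formula with variables $x_1,\dots,x_k$, where $k\geq2$, and add the clauses $x_i\lor\bar x_i$. The graph has agents $x_i,\bar x_i,t_i$ for each variable, and two agents for each clause. There are edges
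\begin{itemize}
\item from both $x_i$ and $\bar x_i$ to each of $t_i$, $x_{i+1}$ and $\bar x_{i+1}$, with indices modulo $k$;
\item from each clause agent to the literals of its clause;
\item from $x_1$ to every clause agent.
\end{itemize}
This is a sun with terminals $t_1,\dots,t_k$.

Suppose that an assignment satisfies the formula, and let $\ell_i$ be the true literal of variable $i$. Make the false literal the satellite of $t_i$. Make each clause agent a satellite of some true literal in its clause. Because of the added clauses, each $\ell_i$ gets a satellite. Lemma~\ref{lem.ring} applies to the centres in the order $\ell_1,t_1,\ell_2,t_2,\dots,\ell_k,t_k$.

Conversely, a successful sequence gives a spanning galaxy by Lemma~\ref{lem.galaxy}. The terminal $t_i$ must be a centre, so one of $x_i,\bar x_i$ is a satellite. Hence there is an assignment that makes true all literals that are centres. A clause agent can be a centre only if $x_1$ is its satellite, so at most one clause agent is a centre. Each clause thus has an agent that is a satellite, and its centre is a true literal of that clause.
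\end{proof}

\subsection{Where $\LNS\land\TOK$ is not weakly successful}

Under $\TOK$, an agent can be brought in by a call from anybody who has picked up its number, so first calls need not follow the edges of $G$. We prevent this by a counting argument. Call $G$ \emph{balanced} if exactly half of its agents are terminals. On balanced graphs the final calls turn out to form a perfect matching, as they do in the schemes of West \cite{west} in which nobody hears their own secret.

\begin{lemma}\label{lem.balanced}
In a successful $\LNS\land\TOK$-sequence on a balanced graph, no expert is ever called, and the first call of each non-terminal is outgoing.
\end{lemma}
\begin{proof}
Let $W$ be the current number of waiting non-experts, and let $D$ be the number of calls so far that turned two non-experts into experts. A caller is always a ready non-expert. There are three kinds of call.
\begin{enumerate}
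\item[(a)] The callee is an expert. Then $W$ and $D$ do not change.
\item[(b)] The callee is a waiting non-expert. If both agents become experts, then $W$ drops by one and $D$ grows by one. Otherwise neither changes.
\item[(c)] The callee is a ready non-expert. If both agents become experts, then $D$ grows by one. Otherwise $W$ grows by one.
\end{enumerate}
So $W+D$ counts the calls of kind (c). At the end $W=0$ and $D\leq n/2$. The first call of a terminal is incoming and of kind (c), and this accounts for $n/2$ different calls. Hence there is no other call of kind (c), so no fresh non-terminal is called. Moreover $D=n/2$ at the end, so every agent becomes an expert in a call counted by $D$. This excludes calls of kind (a).
\end{proof}

A \emph{follower} of $p$ is an agent whose only successor is $p$. By Lemma~\ref{lem.balanced}, in a successful sequence on a balanced graph the first call of a follower of $p$ goes to $p$.

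\begin{lemma}\label{lem.trap}
Let $G$ be balanced. Suppose that $u$ has a follower, and that each predecessor of $u$ has a follower. Then in every successful $\LNS\land\TOK$-sequence there is a predecessor $p$ of $u$ with $u\notin F(p)$.
\end{lemma}
\begin{proof}
Suppose not. Agent $u$ is called at least once, by its follower. By Lemma~\ref{lem.basic}.3, the last call that $u$ receives is the first call of a predecessor $p$. After this call $pu$, agent $u$ knows exactly $F(p)$. Let $q$ be a follower of $p$. Its first call is $qp$, which comes after $pu$. Hence $q\notin F(p)$ and $F(p)\subseteq F(q)$.

So $u$ is not yet an expert. As it is never called again, it takes part in exactly one more call, say $uy$, and that call makes it an expert. Just before this call, $y$ therefore knows everything outside $F(p)$, including $q$. If $q$ is still fresh then $y=q$, but the first call of $q$ is outgoing. So $q$ is not fresh, and $y$ also knows $F(q)\supseteq F(p)$. Thus $y$ is an expert when it is called, contrary to Lemma~\ref{lem.balanced}.
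\end{proof}

We reduce from \textsc{Set Splitting}, which is NP-complete \cite[problem SP4]{gj}. An instance $\mathcal E$ consists of non-empty subsets $E_1,\dots,E_m$ of a finite set $V$. A \emph{splitting} is a colouring of $V$ with colours $0$ and $1$ such that each $E_j$ contains both colours. The question is whether a splitting exists. We may assume that $m\geq1$ and that the sets cover $V$.

\begin{definition}[The graph $G_{\mathcal E}$]
The \emph{core} of $G_{\mathcal E}$ has the following agents and edges.
\begin{itemize}
\item For each $s\in\{0,1\}$, a chain $u^s_{m+2}\to u^s_{m+1}\to\dots\to u^s_1\to u^s_0$.
\item For each $v\in V$, an agent $v$ with edges to $u^0_{m+2}$ and $u^1_{m+2}$.
\item For each $j$, each $v\in E_j$ and each $s\in\{0,1\}$, an agent $a^s_{vj}$ with edges to $v$ and $u^s_j$, and an agent $b^s_{vj}$ with an edge to $a^s_{vj}$. We call $(a^s_{vj},b^s_{vj})$ a \emph{pair of $v$}.
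\end{itemize}
The agents $u^s_j$ with $1\leq j\leq m$ are \emph{guarded}. Let $K$ be the size of the core, and let $M$ be the least power of two with $M\geq2K$. Add $2(M-1)$ \emph{helpers} and $K+2(M-1)$ terminals. Each helper, and each of $u^0_0$ and $u^1_0$, has an edge to every other agent that is not guarded.
\end{definition}

The graph $G_{\mathcal E}$ is balanced and can be built in polynomial time. It is a sun: every non-terminal has a directed path to $u^0_0$, and $u^0_0$ has a directed path to every agent.

\begin{proposition}\label{prop.tokno}
If $\mathcal E$ has no splitting, then $\LNS\land\TOK$ is not weakly successful on $G_{\mathcal E}$.
\end{proposition}
\begin{proof}
Suppose that there is a successful sequence. By Lemma~\ref{lem.balanced}, the first call of a non-terminal $x$ goes to a successor $y$. If $y$ is also a non-terminal, then the first call of $y$ came earlier, and so $F(y)\subseteq F(x)$. Give $v\in V$ the colour $s$ if its first call goes to $u^s_{m+2}$. For such $v$ and $1\leq j\leq m$ we get
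\[ u^s_j\in F(u^s_{j+1})\subseteq\dots\subseteq F(u^s_{m+2})\subseteq F(v). \]
There is no splitting, so all members of some $E_j$ have the same colour $s$. The predecessors of $u^s_j$ are $u^s_{j+1}$ and the agents $a^s_{vj}$ with $v\in E_j$. The first call of $a^s_{vj}$ goes to $u^s_j$ or to $v$, and in both cases $u^s_j\in F(a^s_{vj})$. Thus $u^s_j\in F(p)$ for every predecessor $p$ of $u^s_j$. But $u^s_j$, $u^s_{j+1}$ and $a^s_{vj}$ have the followers $u^s_{j+1}$, $u^s_{j+2}$ and $b^s_{vj}$, respectively. This contradicts Lemma~\ref{lem.trap}.
\end{proof}

\subsection{Where $\LNS\land\TOK$ is weakly successful}

Lemma~\ref{lem.balanced} also rules out the usual way to build a successful sequence, which is to create one expert and let the others call experts. Instead we divide the agents into two sides, let each side learn its own secrets, and then match the sides against each other.

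\begin{proposition}\label{prop.tokyes}
If $\mathcal E$ has a splitting, then $\LNS\land\TOK$ is weakly successful on $G_{\mathcal E}$.
\end{proposition}
\begin{proof}
Fix a splitting. For $s\in\{0,1\}$, let $C_s$ consist of the chain $u^s_0,\dots,u^s_{m+2}$, the elements $v$ of colour $s$, and all pairs of those elements (with either superscript). Put $k_s=|C_s|$, so that $k_0+k_1=K$. Let $Z_s$ be $C_s$ together with $k_s$ terminals. Let the \emph{reserve} $R_s$ consist of $M-1$ helpers and $M-1$ terminals. We choose these sets so that the two \emph{sides} $A_s=Z_s\cup R_s$ partition $A$. Then:
\begin{quote}
Each guarded agent has a predecessor on the other side. \hfill$(\dagger)$
\end{quote}
Indeed, $E_j$ contains some $v$ of colour $1-s$, and $a^s_{vj}\in A_{1-s}$ is a predecessor of $u^s_j\in A_s$.

In the sequence below, fresh callers use edges of the graph. Every agent that is no longer fresh knows a helper or one of $u^0_0,u^1_0$, and so has the numbers of all unguarded agents. Guarded agents are only called by fresh callers in Phase 1, and in Phase 5, where we use $(\dagger)$. So all calls are possible. Phases 1 to 3 are carried out on each side separately.

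\medskip
(Phase 1: collecting $Z_s$.) We omit the superscript $s$ and write $z=u_{m+2}$. First $u_0$ calls a terminal of $Z_s$. Then follow $u_1u_0;u_2u_1;\dots;u_{m+2}u_{m+1}$. Next we treat the elements $v$ of colour $s$ one after another. For each of them we make the call $vz$, and then for each pair $(a,b)$ of $v$ the three calls
\[ av;\ ba;\ vb, \]
except that for the last pair of $v$ the third call is $zb$. The only callers that are not fresh are those in the calls $vb$ and $zb$. The previous call of such a caller was incoming, and took place while $b$ was fresh. So these calls are permitted.

Each call after the first goes to the previous caller. Hence exactly one agent of $Z_s$ is waiting, and the two agents in the latest call know all who have taken part so far. The last callee now calls a fresh terminal of $Z_s$, that terminal calls the next one, and so on through the remaining $k_s-1$ terminals. Each of these calls adds one waiting agent.

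At this point $Z_s$ has $k_s$ waiting agents, none of them guarded, and $k_s$ ready agents. The two agents in the last call are unguarded and know exactly $Z_s$. We call the other $k_s-1$ ready agents \emph{early} and the other $k_s-1$ waiting agents \emph{late}. Early and late agents know only secrets from $Z_s$.

\medskip
(Phase 2: doubling.) This is the standard doubling scheme for parallel gossip \cite{survey}. A \emph{block} is a set of unguarded agents, half ready and half waiting, who all have the same set of secrets. Two blocks of equal size with disjoint sets of secrets can be merged: each ready agent of either block calls a different waiting agent of the other block. These calls are disjoint and permitted, and the result is a block.

Let each helper in $R_s$ call a different terminal in $R_s$. Together with the last call of Phase 1, this gives $M$ blocks of size two whose sets of secrets partition $A_s$. As $M$ is a power of two, we can merge them into one block. It has $M$ ready and $M$ waiting agents, who all know exactly $A_s$. At least $M-2\geq2(k_s-1)$ of these waiting agents belong to $R_s$.

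\medskip
(Phase 3: the early agents.) Each early agent calls a different waiting agent of $R_s$, whose secret it does not know. Now all agents of side $s$, except the late ones, know exactly $A_s$. Of these agents, $M+k_s-1$ are ready, and they are all unguarded. The other $M$ are waiting, and at least $k_s-1$ of those belong to $R_s$.

\medskip
(Phase 4: the late agents.) There are $K-2$ late agents in total. For each late agent $h$, say on side $s$, choose a waiting agent $y\in R_s$, a ready agent $w\in A_s$ and a ready agent $x\in A_{1-s}$. By the counts above, all these choices can be made distinct. Make the calls
\[ xh;\ hy;\ wx. \]
The first is permitted since $x$ knows only $A_{1-s}$. After it, $x$ and $h$ know $A_{1-s}$ and a part of $Z_s$, and $h$ is ready. In particular $h$ does not know $y$, so $hy$ is permitted. The call $wx$ is permitted since $w$ knows only $A_s$. Both $y$ and $w$ knew $A_s$, so all four agents are now experts.

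\medskip
(Phase 5: matching the sides.) Every agent not used in Phase 4 knows exactly its own side. Among these agents, the number of ready ones on side $s$ is
\[ (M+k_s-1)-(K-2)\;=\;M-(k_{1-s}-1), \]
which is the number of waiting ones on side $1-s$. Let each ready one call a different waiting one on the other side. The caller does not know the callee. If the callee is guarded, the caller has its number by $(\dagger)$. After these calls everybody is an expert.
\end{proof}

Propositions~\ref{prop.tokno} and~\ref{prop.tokyes} together give the second hardness result.

\begin{theorem}\label{thm.lnstok}
Weak success of $\LNS\land\TOK$ is NP-complete, even on balanced suns.
\end{theorem}

\subsection{The dichotomy}

We can now classify all combinations.

\begin{theorem}\label{thm.main}
For $\LNS\land\SPI$ and $\LNS\land\TOK$, deciding weak success on an initial gossip graph is NP-complete, even on suns. For each of the other 23 combinations it is decidable in polynomial time, and Table~\ref{tab.main} lists the weakly connected graphs with at least five agents on which the combination is not weakly successful.
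\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $Q=\bot$ & $Q=\LNS$ & $Q=\CO$ & $Q=\wCO,\ANY$\\
\hline
$P=\bot$ & all graphs & \textbf{NP-complete} & in-stars & none\\
\hline
$P=\LNS$ & \textbf{NP-complete} & bushes and & in-stars & none\\
 & & double bushes \cite{dg} & & \\
\hline
$P=\CO,\wCO$ & fountains and & none & none & none\\
 & double fans & & & \\
\hline
$P=\ANY$ & none & none & none & none\\
\hline
\end{tabular}
\caption{Obstructions to weak success of $[P,Q]$ among weakly connected graphs with $n\geq5$. Condition $P$ applies after making a call, and $Q$ after receiving one.}\label{tab.main}
\end{table}

\begin{proof}
The two hard cases are Theorems~\ref{thm.lnsspi} and~\ref{thm.lnstok}. We treated $[\bot,\bot]$ at the end of Section~\ref{sec.def}. Theorem~\ref{thm.dg} gives the entry $[\LNS,\LNS]$, and by monotonicity the last row. Theorem~\ref{thm.cotok} gives the two entries with in-stars, and by monotonicity the last column. Theorem~\ref{thm.cospi} gives $[\CO,\bot]$ and $[\wCO,\bot]$.

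Each remaining protocol permits all calls of $[\CO,\LNS]$, and thus all sequences of $\LNS$ and of $\CO\land\SPI$. If $G$ is neither a bush nor a double bush, use $\LNS$. Otherwise $G$ has a leaf with one successor and no predecessor. This is a non-terminal that is not a cut node, so $\CO\land\SPI$ succeeds by Case 1 in the proof of Theorem~\ref{thm.cospi}.

Weak connectivity and all the listed families can be recognized in polynomial time, and there are only finitely many graphs with fewer than five agents.
\end{proof}

\section{Conclusions and further research}\label{sec.concl}

\paragraph*{Conclusions}
The characterizations of weak success in \cite{dg} extend to 23 of the 25 combinations of the six protocols, with in-stars, fountains and double fans as new obstructions. For the other two combinations the problem is NP-complete. Unless $\mathrm{NP}=\mathrm{coNP}$, their failure cannot even be certified in general by an obstruction that is checkable in polynomial time.

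\paragraph*{Relevance}
Rules such as $\LNS$, $\TOK$ and $\SPI$ are meant to avoid useless calls, and a designer may well want to impose two of them at once. Our results show that the guarantees for the separate rules then say very little. On a sun, each rule alone succeeds under every fair schedule. With $\LNS$ and one of the other two in force, it is NP-hard to tell whether any schedule succeeds, even for a central planner who sees the whole graph.

\paragraph*{Further research}
Strong and fair success of the combinations remain to be classified. So does weak success for the rest of the language of \cite{dg}, which also allows negation. Both of our reductions use terminals, and the second depends on having very many of them. We do not know whether the two problems remain hard on strongly connected graphs. For $\LNS\land\SPI$ this would need a new idea, since on those graphs the existence of a spanning galaxy is decidable in polynomial time \cite{galaxy}.

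\end{document}
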